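# The rate $n^{-1/4}$ for partial derivatives of sparse deep neural networks is sharp

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Li (2024) showed that least squares over $\ell_1$-constrained deep softplus networks estimates a high-dimensional regression function with squared error about $n^{-1/2}$, and its gradient with squared error about $n^{-1/4}$. Since the networks are analytic, the slower rate looks like an artifact of the proof. We show that it is not. On the cube, under their condition on the design density and with no boundary condition, the worst-case errors of this estimator have exact orders $(\log d/n)^{1/2}$ and $(\log d/n)^{1/4}$. When the radius and the dimension are large enough, the lower bounds hold at every fixed sparse network, even the zero function. The network builds an intercept out of irrelevant variables in order to fit the noise, and these variables acquire spurious derivatives. A second example applies to every depth, width and radius, and to all stationary points at once. There the derivatives of most relevant variables are nearly erased. As a consequence, thresholding the fitted derivatives cannot uniformly select variables whose importance is of order $(\log d/n)^{1/4}$.

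## 1. Introduction

Suppose that we observe $n$ independent responses $y_i=f_0(x_i)+\xi_i$, with $x_i\in\mathbb R^d$ and $d\ge n$, and fit $f_0$ by a deep neural network. The fitted weights are not identifiable. The importance of a variable can instead be read from the corresponding partial derivative (Rosasco et al., 2013), so one needs to know how accurate these derivatives are.

For prediction, $\ell_1$ regularization of the weights gives bounds that are logarithmic in $d$ (Bartlett, 1998; Golowich et al., 2018). Taheri et al. (2025) obtained such bounds for stationary points of shallow networks. For derivatives, Wu and Li (2024) studied least squares over bias-free softplus networks of total $\ell_1$-norm at most $r$. Up to logarithms, they bounded the squared error of the model by $n^{-1/2}$ and that of the gradient by $n^{-1/4}$. They asked whether their boundary assumption can be weakened, when the second rate can be improved, and whether consistent variable selection follows.

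The same square-root loss appears for gradient-penalized networks in fixed dimension (Ding et al., 2024; Xu and Yang, 2026). Xu and Yang show that it is unavoidable for twice differentiable targets and leave its sharpness open for smoother ones. Selection consistency is known for other procedures under further conditions (Dinh and Ho, 2020; Du et al., 2025).

The closest lower bounds concern linear models. The rate $(\log d/n)^{1/2}$ is minimax over $\ell_1$-balls (Raskutti et al., 2011). Dalalyan et al. (2017) and Zhang et al. (2017) gave correlated designs on which $\ell_1$ methods predict a sparse truth no faster than $n^{-1/2}$. Bellec (2018) quantified the effect of fitting the noise. Pathak and Ma (2024) showed that, on an ill-conditioned diagonal design, no tuning of the Lasso both suppresses the noise and retains a signal in a low-variance direction. Our second example carries their mechanism over to deep networks.

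To our knowledge, no lower bound of order $n^{-1/4}$ was known for the estimator of Wu and Li. We prove three results.

* Theorem 3.4 recovers their upper bounds on the cube, without the boundary assumption, the factor $\log n$, or any dependence on the widths.
* Theorem 3.8 shows that both bounds are attained at **every fixed sparse truth, including $f_0=0$**, once $r$ is a large constant and $d$ exceeds a large power of $n$. Hence no sparsity or smoothness condition on $f_0$ alone can improve them.
* Theorem 3.12 gives matching lower bounds for **every depth, width and radius, and for all stationary points simultaneously**. Hence neither tuning the radius over a bounded range nor choosing among local minima can improve them.

The designs used are smooth and log-concave, and their pairwise covariances tend to zero. Our lower bounds concern $\ell_1$-regularized least squares. They are not minimax bounds over all estimators.

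**Notations.** Write $x=(x^1,\dots,x^d)$, $\partial_j=\partial/\partial x^j$ and $[k]=\{1,\dots,k\}$. The population and sample means are $P$ and $P_n$, with $L^2$-norms $\|\cdot\|$ and $\|\cdot\|_n$. The entrywise $\ell_1$-norm of a matrix is $\|\cdot\|_{1,1}$, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Throughout,
$$n\le d\le e^{\sqrt n},\qquad \lambda=\sqrt{\log d/n},\qquad \lambda_*=\sqrt{2/3}\,\lambda .$$
Positive constants $c,C$ depend only on the parameters $L,r,b_1$ below and, in Section 3.3, on $r_0$. Further dependence is shown by a subscript. "W.h.p." means with probability tending to one as $n\to\infty$, where $d$ and the widths may vary with $n$. In the proofs, $n$ is large in terms of all fixed parameters.

## 2. Problem setup

This section describes the regression model, the estimator, and the designs used in the lower bounds.

### 2.1. Nonparametric regression problems

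The data are $n$ independent copies of $(x,y)$, where $y=f_0(x)+\xi$.

**Assumption 2.1 (Design and noise).** The input has a positive $C^1$ density $p$ on $[-1,1]^d$, and $|\partial_j\log p|\le b_1$ for all $j$, where $b_1>0$. The noise satisfies $\mathbb E[\xi\mid x]=0$ and $|\xi|\le1$.

These are the boundedness and density assumptions of Wu and Li, specialized to the cube. They also assume that $f_0$ and the fitted network have zero normal derivative on the boundary. Their optimization problem does not enforce this. We neither assume it nor claim it for the fitted networks in our examples. Sharpness refers to their bounds in the form of Theorem 3.4, which does not need it.

### 2.2. Sparse deep neural networks

Let $L\ge2$ and $\sigma(t)=\log(1+e^t)-\log2$. For $\theta_l\in\mathbb R^{d_l\times d_{l-1}}$, with $d_0=d$ and $d_L=1$, put
$$f_\Theta(x)=\theta_L\sigma(\theta_{L-1}\cdots\sigma(\theta_1x)\cdots),\qquad \|\Theta\|_1=\sum_{l=1}^L\|\theta_l\|_{1,1}.$$
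Let $\mathcal F_r=\{f_\Theta:\|\Theta\|_1\le r\}$ and assume $f_0\in\mathcal F_r$. The estimator is
$$\hat f\in\operatorname*{arg\,min}_{f\in\mathcal F_r}\hat L(f),\qquad \hat L(f)=P_n(y-f)^2. \tag{1}$$

**Definition 2.2 (Stationary point).** A parameter $\Theta$ with $\|\Theta\|_1\le r$ is *stationary with multiplier* $\mu\ge0$ if
$$P_n[(y-f_\Theta)\nabla_\Theta f_\Theta]\in\mu\,\partial\|\Theta\|_1 .$$

This covers every local minimizer of (1) with any radius in $(0,r]$. It also covers every local minimizer of norm at most $r$ of an $\ell_1$-penalized problem. The radius or the penalty may depend on the data.

We write $\Pi_\alpha$ for the $(L-1)$-fold composition of $t\mapsto\alpha\sigma(t)$. A path with one unit per layer, first pre-activation $t$, and all later weights equal to $\alpha$ has output $\Pi_\alpha(t)$.

### 2.3. Designs with one nearly constant sum

Let $\beta=b_1/2$ and $\tau\in\{0,\beta\}$. For a fixed $K\ge1$, put
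$$k=\lceil K\lambda^{-1/2}\rceil,\qquad S=x^1+\dots+x^k.$$
Then $n^{1/8}\le k\le2Kn^{1/4}$. Let $\rho_k$ be the density of a sum of $k$ independent uniform variables on $[-1,1]$. Let $m_k$ maximize $e^{\tau t}\rho_k(t)$, with $m_k=0$ when $\tau=0$. Define
$$p_{k,\tau}(x)\propto\frac{e^{\tau S}}{\cosh(\beta(S-m_k))},\qquad x\in[-1,1]^d .$$
This density is log-concave and satisfies Assumption 2.1. The first $k$ coordinates are exchangeable. The others are uniform, and independent of each other and of the first $k$. In both lower bounds, $\xi$ is a uniform random sign independent of $x$.

**Lemma 2.3 (Properties of the design).**

(i) $\mathbb P(|S-m_k|>t)\le2e^{-\beta t}$, and $|\operatorname{Cov}(x^j,x^{j'})|\le C/k$ for $j\ne j'$.

(ii) If $\tau=\beta$, then $m_k/k\to\coth\beta-1/\beta>0$.

(iii) Let $\tau=0$, $w\in\mathbb R^k$ and $\emptyset\neq T\subseteq[k]$, and let $\bar x_T$ be the average of $(x^j)_{j\in T}$. Then $\sum_{j\in T}w_j(x^j-\bar x_T)$ and $\sum_{j\le k}w_jx^j$ both have $\psi_2$-norm at most $C\|w\|_2$.

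## 3. Main results

We give the upper bounds first and then the two lower bounds. The proofs are in the appendices.

### 3.1. Convergence without the boundary condition

**Definition 3.1 (Tame class).** Let $\emptyset\ne J\subseteq[d]$. A class $\mathcal H$ of functions of $(x,\xi)$ is *tame on $J$* if its members are bounded by $C$ and, for every sample,
$$\mathcal G(\mathcal H):=\mathbb E_\gamma\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\gamma_ih(x_i,\xi_i)\Big|\le C\sqrt{\frac{\log(2|J|)}n},$$
where the $\gamma_i$ are independent standard normal variables. *Tame* means tame on $[d]$.

Write $f_\Theta(x)=F(\theta_1x)$, and let $q,q'$ index the units of the first hidden layer. Put
$$a_j=\|(\theta_1)_{\cdot j}\|_1,\qquad \omega_q=\|(\theta_2)_{\cdot q}\|_1,\qquad \omega_{qq'}=\omega_q\omega_{q'}+\omega_q\mathbf 1\{q=q'\},$$
$$\phi_q(x)=(\partial_qF)(\theta_1x),\qquad \phi_{qq'}(x)=(\partial_q\partial_{q'}F)(\theta_1x).$$
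Thus $\sum_ja_j\le r$, $\sum_q\omega_q\le r$, and $\partial_jf_\Theta=\sum_q(\theta_1)_{qj}\phi_q$.

**Lemma 3.2 (Complexity of networks and their derivatives).** Let $\Theta$ range over parameters with $\|\Theta\|_1\le r$ and $a_j=0$ for $j\notin J$. The functions $f_\Theta$, $\phi_q/\omega_q$ and $\phi_{qq'}/\omega_{qq'}$, with $0/0=0$, form a class tame on $J$. So do $\xi$ and the coordinates $x^j$, $j\in J$. Tameness is preserved by sums and products of boundedly many classes and by absolutely convex hulls. Moreover, everywhere on $\mathbb R^{d_1}$,
$$|\partial_qF|\le C\omega_q,\qquad |\partial_q\partial_{q'}F|\le C\omega_{qq'},\qquad |v^\top\nabla^2F\,v|\le C\sum_q\omega_qv_q^2 . \tag{2}$$
In particular, $|\partial_jf_\Theta|\le Ca_j$ and $|\partial_j^2f_\Theta|\le Ca_j^2$.

The next lemma replaces the Green's formula used by Wu and Li.

**Lemma 3.3 (Dimension-free interpolation).** Under Assumption 2.1, all $f,f'\in\mathcal F_r$ satisfy $\|\nabla f-\nabla f'\|^2\le C\|f-f'\|$.

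**Theorem 3.4 (Upper bounds).** Under Assumption 2.1,
$$\mathbb E\|\hat f-f_0\|^2\le C\Big(\frac{\log d}n\Big)^{1/2},\qquad \mathbb E\|\nabla\hat f-\nabla f_0\|^2\le C\Big(\frac{\log d}n\Big)^{1/4}.$$
W.h.p. the same bounds hold without expectations, for all minimizers of (1).

The first bound is the standard consequence of layerwise complexity estimates such as those of Golowich et al. (2018).

### 3.2. A lower bound at every fixed sparse model

Fix a network $f_0$ of depth $L$ that uses only $x^1,\dots,x^s$. Assume that each hidden layer of the fitted architecture has at least two more units than that of $f_0$. The case $f_0=0$, $s=0$, with at least two units per layer, is included. In this subsection the design is $p_{k,\beta}$, and $d\ge n^M$ for a fixed integer $M\ge2$.

The argument has three steps. The first bounds the amount of noise that a network near $f_0$ can fit. Its leading constant $\lambda_*$ has to be exact.

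**Lemma 3.5 (Fitting the noise requires large derivatives).** W.h.p., every $f\in\mathcal F_r$ with $\|f-f_0\|^2\le\sqrt\lambda$ satisfies
$$P_n[\xi(f-f_0)]\le\lambda_*\sum_{j>k}\|\partial_jf\|+C\lambda/\sqrt M .$$

The sum $\sum_j\|\partial_jf\|$ never exceeds $(r/L)^L$. The second step shows that the resulting bound is nearly attained, by using $S/m_k\approx1$ as an intercept.

**Lemma 3.6 (A comparison network).** Let $\varepsilon\in(0,1/2)$ and $M\ge2/\varepsilon$. If $r$ is large enough in terms of $\varepsilon,L,b_1,f_0$, then w.h.p. some $f_*\in\mathcal F_r$ satisfies
$$\hat L(f_0)-\hat L(f_*)\ge2(1-\varepsilon)^{2L}(r/L)^L\lambda_*-C\lambda/K^2 .$$

The third step shows that every nearly extremal network is far from satisfying Euler's identity for homogeneous functions.

**Lemma 3.7 (Defect in Euler's identity).** Let $r\ge25L^{L+1}$. If $f\in\mathcal F_r$ and $\sum_j\|\partial_jf\|\ge0.995\,(r/L)^L$, then
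$$\big|P[x\cdot\nabla f-f]\big|\ge\frac{r^{L-1}}{8L^L}.$$

**Theorem 3.8 (Spurious derivatives).** For every $L\ge2$, $b_1>0$ and fixed $f_0$ as above, there is $r_*$ with the following property. For each $r\ge r_*$ there are $K$ and $M$ such that, if $n^M\le d\le e^{\sqrt n}$ and the design is $p_{k,\beta}$, then w.h.p. every minimizer of (1) satisfies
$$\sum_{j=s+1}^k\|\partial_j\hat f\|\ge1 .$$
Consequently,
$$\|\nabla\hat f-\nabla f_0\|^2\ge\frac1k\ge c\Big(\frac{\log d}n\Big)^{1/4},\qquad \|\hat f-f_0\|^2\ge c\Big(\frac{\log d}n\Big)^{1/2}.$$

**Remark 3.9.** (i) Softplus has slope $1/2$ at the origin and slope nearly $1$ at large arguments. A network with a given norm therefore fits more noise if it can shift its units to the right. It has no biases, but irrelevant variables with a nearly constant average can supply the shift. Their fluctuation costs only about $k^{-2}$ in squared prediction error, while their derivatives cost $k^{-1}$ in squared gradient error. The trade is profitable when $k^{-2}$ is a small multiple of $\lambda$, which gives the exponent $1/4$.

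(ii) The decomposition behind Lemma 3.7 is the one through implicit biases that Srinivas and Fleuret (2019) used for saliency maps. Here it lets us treat every minimizer without describing its weights.

### 3.3. A lower bound for all stationary points

Now let the widths and $r>0$ be arbitrary, and allow the whole range $n\le d\le e^{\sqrt n}$. Fix $r_0\in(0,r]$. Take the design $p_{k,0}$ and
$$f_0(x)=\Pi_\alpha(\alpha S/k),\qquad \alpha=r_0/L. \tag{3}$$
This is a single path of norm $r_0$. Its $k$ nonzero partial derivatives are equal and lie in $[c/k,C/k]$. By Lemma 2.3(i), $\|f_0\|\le C/k$.

**Lemma 3.10 (Irrelevant variables force a large multiplier).** For each $\eta>0$ there is $c_\eta>0$, not depending on $K$, such that w.h.p. every stationary point with $\max_q\|\phi_q\|\ge\eta$ has $\mu\ge c_\eta\lambda$.

This is a variant of the inclusion bounds for random polytopes in Litvak et al. (2005).

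**Lemma 3.11 (Relevant variables cannot support a large multiplier).** Let $\eta\in(0,1/3]$. W.h.p. every stationary point satisfies
$$\mu\sum_{j\in T}a_j\le\frac{C\lambda}{\eta^2K},\qquad\text{where } T=\Big\{j\le k:a_j\le\frac r{\eta k}\Big\}.$$

**Theorem 3.12 (Erased derivatives).** For every $\varepsilon\in(0,1)$ there is $K$ such that, in model (3), w.h.p. every stationary point $\Theta$ satisfies
$$\|\partial_jf_\Theta\|\le\varepsilon\|\partial_jf_0\|\quad\text{for at least }(1-\varepsilon)k\text{ indices }j\le k .$$
Consequently,
$$\|\nabla f_\Theta-\nabla f_0\|^2\ge(1-\varepsilon)^3\|\nabla f_0\|^2\ge c_\varepsilon\Big(\frac{\log d}n\Big)^{1/4},\qquad \|f_\Theta-f_0\|^2\ge c_\varepsilon\Big(\frac{\log d}n\Big)^{1/2}.$$

Thus the best stationary point estimates the gradient hardly better than the zero function does. Theorems 3.4 and 3.12 together determine the worst-case risks of (1). For every $L,r,b_1$, all widths and all large $n$,
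$$\sup\mathbb E\|\hat f-f_0\|^2\asymp\Big(\frac{\log d}n\Big)^{1/2},\qquad \sup\mathbb E\|\nabla\hat f-\nabla f_0\|^2\asymp\Big(\frac{\log d}n\Big)^{1/4},$$
where the suprema are over $f_0\in\mathcal F_r$ and all distributions satisfying Assumption 2.1.

**Corollary 3.13 (Variable selection).** Let all hidden widths be at least two, and let $r$ and $d$ be as in Theorem 3.8 for $f_0=0$. There is $c>0$ with the following property. Consider the models satisfying Assumption 2.1 in which every relevant variable has $\|\partial_jf_0\|\ge c(\log d/n)^{1/4}$. For any deterministic thresholds $t_n$, the worst-case probability that $\{j:\|\partial_j\hat f\|>t_n\}$ differs from the set of relevant variables tends to one.

## 4. Conclusion

Neither exponent of Wu and Li can be improved for their estimator, although their boundary condition can be dropped on the cube. A faster uniform rate requires a different estimator or a further restriction, for example on the dependence among the inputs. Log-concavity and vanishing pairwise covariances are not enough.

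Three questions remain. First, we have not determined the optimal dependence on $r$ and $L$. Second, Theorem 3.8 needs a large radius and Theorem 3.12 uses about $(n/\log d)^{1/4}$ relevant variables, so the case of a small radius with fixed sparsity is open. Third, we do not know whether explicit biases remove the spurious derivatives of Theorem 3.8.

## Appendix A. Proofs for Sections 2.3 and 3.1

We use symmetrization, contraction, and the Sudakov and Sudakov–Fernique inequalities in their standard forms (Vershynin, 2018).

We also use the following consequence of Klein and Rio (2005, Theorem 1.1). Let $W_1,\dots,W_n$ be independent. Let $\mathcal H$ be a separable class with $|h|\le B$ and $n^{-1}\sum_i\operatorname{Var}h(W_i)\le\nu^2$ for all $h\in\mathcal H$. Then $Z=\sup_h|n^{-1}\sum_i(h(W_i)-\mathbb Eh(W_i))|$ satisfies
$$Z\le2\,\mathbb EZ+\nu\sqrt{2t/n}+8Bt/n\quad\text{with probability at least }1-e^{-t}. \tag{4}$$
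By symmetrization and (4) with $t=\log d$, every tame class satisfies
$$\sup_h|(P_n-P)h|\le C\lambda\quad\text{in expectation and w.h.p.} \tag{5}$$

**Proof of Lemma 2.3.** (i) The function $e^{\tau t}\rho_k(t)$ is log-concave, so it is nonincreasing as $t$ moves away from $m_k$. Given the sign of $S-m_k$, the density of $|S-m_k|$ is therefore a nonincreasing function times $1/\cosh(\beta t)$. Hence $|S-m_k|$ is stochastically dominated by the law on $[0,\infty)$ with density proportional to $1/\cosh(\beta t)$. The tail of that law is $(4/\pi)\arctan(e^{-\beta t})\le2e^{-\beta t}$. The covariance bound follows from
$$0\le\operatorname{Var}S=k\operatorname{Var}x^1+k(k-1)\operatorname{Cov}(x^1,x^2)\le C.$$

(ii) After normalization, $e^{\beta t}\rho_k(t)$ is the density of a sum of $k$ independent variables in $[-1,1]$, each with mean $\coth\beta-1/\beta$. A mode of a unimodal law lies within $\sqrt3$ standard deviations of its mean (Johnson and Rogers, 1951). This gives the limit.

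(iii) Condition on the multiset of values $(x^j)_{j\in T}$. Then $(x^j-\bar x_T)_{j\in T}$ is a uniform permutation of numbers in $[-2,2]$ with sum zero. Such a vector is negatively associated (Joag-Dev and Proschan, 1983). For weights of one sign, the moment generating function of the weighted sum is thus at most the product of the marginal ones. Hoeffding's lemma, applied to the positive and negative parts of $w$, gives the first bound.

For the second, take $T=[k]$. The remaining term satisfies $|\sum_jw_j|\,|S|/k\le\|w\|_2|S|^{1/2}$, because $|S|\le k$. By (i), $\||S|^{1/2}\|_{\psi_2}\le C$. ∎

**Proof of Lemma 3.2.** Absolutely convex hulls do not change $\mathcal G$. Suppose $\Phi$ is $\kappa$-Lipschitz and bounded by $\kappa$ on the ranges of $\mathcal H_1,\dots,\mathcal H_m$. The Sudakov–Fernique inequality gives
$$\mathcal G(\Phi(\mathcal H_1,\dots,\mathcal H_m))\le2\kappa\sum_{l=1}^m\mathcal G(\mathcal H_l)+\kappa/\sqrt n . \tag{6}$$
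This covers sums and products. The finite class $\{\xi\}\cup\{x^j:j\in J\}$ is tame on $J$.

Each pre-activation is $r$ times an absolutely convex combination of coordinates or of activations from the preceding layer. By induction and (6), all pre-activations, including the output, form a class tame on $J$.

By the chain rule, $\partial_qF$ is a sum over paths from unit $q$ to the output. Each term is the product of the weights on the path and of the factors $\sigma'$ at its pre-activations. The absolute values of the weight products sum to at most $C\omega_q$.

Now differentiate one factor with respect to argument $q'$. The first-layer factor contributes only if $q'=q$. Any other factor produces $\sigma''$ times a sum over paths starting at $q'$, of total absolute weight at most $C\omega_{q'}$. Hence $\partial_q\partial_{q'}F$ is a combination of products of at most $2L$ factors $\sigma'$ or $\sigma''$, with total absolute weight at most $C\omega_{qq'}$.

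Both $\sigma'$ and $\sigma''$ are bounded and Lipschitz. This proves tameness and the first two bounds in (2). The third follows from the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 3.3.** In $L^2[-1,1]$ one has $\|h'\|_2^2\le C(\|h\|_2\|h''\|_2+\|h\|_2^2)$ (Adams and Fournier, 2003, Chapter 5). Apply this to $h$ minus its mean, whose norm is at most $\min\{\|h\|_2,C\sup|h'|\}$. We get
$$\|h'\|_2^2\le C\|h\|_2\,(\sup|h'|+\sup|h''|).$$
Let $h$ be the section of $f-f'$ in the variable $x^j$, and let $a_j,a_j'$ be the column norms of the two networks. The last factor is at most $C(a_j+a_j')$. The conditional density of $x^j$ given the other coordinates lies between $e^{-2b_1}/2$ and $e^{2b_1}/2$. Averaging over those coordinates and using Jensen's inequality,
$$\|\partial_j(f-f')\|^2\le C(a_j+a_j')\|f-f'\|.$$
Summing over $j$ proves the lemma. ∎

**Proof of Theorem 3.4.** Put $g=\hat f-f_0$. Optimality gives $P_n[g^2-2\xi g]\le0$, so $\|g\|^2\le(P-P_n)[g^2-2\xi g]$. These functions lie in a tame class, and (5) gives the first bound. Lemma 3.3 and Jensen's inequality give the second. ∎

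## Appendix B. Proofs for Section 3.2

**Proof of Lemma 3.5.** Put $\delta_m=(\log n)^{-2m}$. Since $\sum_ja_j\le r$, each $\Theta$ has an index $m\in[M]$ for which
$$I_0=\{j>k:\delta_{m+1}<a_j\le\delta_m\}\quad\text{satisfies}\quad\sum_{j\in I_0}a_j\le r/M.$$
It suffices to treat each of the $M$ values of $m$ separately. Write $\delta=\delta_m$ and $\delta'=\delta_{m+1}$, and let
$$J=\{j>k:a_j>\delta\},\qquad I=\{j>k:0<a_j\le\delta'\},\qquad N=\lceil r/\delta\rceil,\qquad N'=\lceil r/\delta'\rceil.$$
Then $|J|\le N$, so there are at most $d^N$ possible sets $J$. Also $N\delta'\to0$ and $N\lambda\le N'\lambda\to0$. Because $d\ge n^M$, a class tame on $[k]\cup J$ has
$$\mathcal G\le C\sqrt{\log n/n}\le C\lambda/\sqrt M. \tag{7}$$

Obtain $f'$ from $f$ by setting the columns of $\theta_1$ in $I_0$ to zero. Obtain $f^\circ$ by also setting those in $I$ to zero, and let $\phi_q^\circ$ belong to $f^\circ$. Put $v=\sum_{j\in I}(\theta_1)_{\cdot j}x^j$ and $h_j=a_j^{-1}\sum_q(\theta_1)_{qj}\phi_q^\circ$. Taylor's formula gives
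$$f-f_0=(f-f')+(f^\circ-f_0)+\sum_{j\in I}a_jx^jh_j+R,\qquad R=\int_0^1(1-t)\sum_{q,q'}v_qv_{q'}\phi^{(t)}_{qq'}\,dt .$$
Here $\phi^{(t)}_{qq'}$ belongs to the network $f'$ with its columns in $I$ multiplied by $t$. We bound the correlation of each of the four terms with $\xi$.

*First term.* Integrate along the segment that scales the columns in $I_0$. This writes $f-f'$ as a mixture of functions $x^j\phi_q$ from a tame class, with total absolute weight at most $r/M$. By (5), w.h.p. $|P_n[\xi(f-f')]|\le C\lambda/M$.

*Second term.* The coordinates beyond $k$ are centered and independent. By (2),
$$\|f-f^\circ\|^2+\max_q\|\phi_q-\phi_q^\circ\|^2\le C\sum_{j\in I_0\cup I}a_j^2\le C\delta/M. \tag{8}$$
Since $\sqrt\lambda=o(\delta)$, it follows that $\|f^\circ-f_0\|^2\le C\delta/M$. For each fixed $J$, apply (4) and (7) to the functions $\xi(f^\circ-f_0)$ obeying this bound, with $t=2N\log d$. A union bound over $J$ shows that w.h.p.
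$$|P_n[\xi(f^\circ-f_0)]|\le C\lambda/\sqrt M+C\lambda\sqrt{N\delta/M}+CN\lambda^2\le C\lambda/\sqrt M .$$

*Third term.* Fix $J$. All the possible functions $h_j$ lie in one class $\mathcal H_J$, which depends only on the coordinates in $[k]\cup J$ and is tame on that set. Condition on the sample values of these coordinates and of $\xi$.

For $j\notin[k]\cup J$ and an integer $1\le l\le CM$, apply (4) to
$$\{\xi x^jh:h\in\mathcal H_J,\ \|h\|_n\le l/M\}.$$
Take $\nu^2=(l/M)^2/3$ and $t=(1+1/M)\log d$, so that $\nu\sqrt{2t/n}=(l/M)\lambda_*\sqrt{1+1/M}$. By (7) and a union bound over $l$,
$$P_n[\xi x^jh]\le\lambda_*\|h\|_n+C\lambda/\sqrt M\quad\text{for all }h\in\mathcal H_J, \tag{9}$$
except with conditional probability at most $CMd^{-1-1/M}$.

These failures are conditionally independent over $j$. The probability of $3MN$ or more failures is thus at most $(CMd^{-1/M})^{3MN}\le d^{-2N}$. So w.h.p., for every $J$, fewer than $3MN$ indices violate (9). Those in $I$ have total weight at most $3MN\delta'=o(1)$, and by (5) they contribute $o(\lambda)$.

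For the other indices, (5) gives $\|h_j\|_n\le\|h_j\|+C\sqrt\lambda$, and (8) gives $\|a_jh_j-\partial_jf\|\le Ca_j\sqrt\delta$. The third term therefore contributes at most
$$\lambda_*\sum_{j\in I}\|\partial_jf\|+C\lambda/\sqrt M.$$

*Fourth term.* By Lemma 3.2, $R$ is a mixture of functions $v_qv_{q'}h$, with $h$ in a tame class and total absolute weight at most $C$. Let $\tilde v_q$ be $v_q$ clipped to $[-1/M,1/M]$. By (6), the functions $M\tilde v_q\tilde v_{q'}h$ form a tame class whose constants do not depend on $M$. By (5), the clipped version of $R$ contributes at most $C\lambda/M$ w.h.p.

The error caused by clipping is at most
$$C\sup_wP_n(|w\cdot x|-1/M)_+,$$
where $w$ is supported beyond $k$, $\|w\|_\infty\le\delta'$ and $\|w\|_1\le N'\delta'$. This expression is convex in $w$. It thus suffices to consider the at most $(2d)^{N'}$ extreme points, which have $N'$ entries equal to $\pm\delta'$.

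For each of them, Hoeffding's inequality and $\delta'\le(\log n)^{-4}$ give $\mathbb P(|w\cdot x|>1/M)\le1/n$. The probability that at least $t$ sample points exceed $1/M$ is then at most $1/t!$. Take $t=\lceil2N'\log(2d)\rceil$ and a union bound. W.h.p. the clipping error is at most $Ct/n\le CN'\lambda^2=o(\lambda)$.

Adding the four bounds proves the lemma. ∎

**Proof of Lemma 3.6.** The variables $\xi_ix_i^j$, for $i\le n$ and $j>k$, are independent and uniform on $[-1,1]$. By the moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1), a standardized sum of $n$ such variables exceeds $t_n$ with probability $e^{-(1+o(1))t_n^2/2}$ whenever $1\ll t_n\ll\sqrt n$. Hence
$$\mathbb P\big(P_n[\xi x^j]\ge(1-\varepsilon)\lambda_*\big)=d^{-(1-\varepsilon)^2+o(1)} .$$
The number of indices $j>k$ for which this event occurs is binomial, with mean at least $d^\varepsilon\ge n^2$. W.h.p. we can therefore choose $n$ of them. Let $\zeta(x)$ be the average of the chosen coordinates.

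For any fixed set of $n$ such coordinates, the average satisfies $\mathbb Ee^{cn\zeta^2}\le2$. Markov's inequality and a union bound over at most $d^n$ sets show that, w.h.p.,
$$P_n[\xi\zeta]\ge(1-\varepsilon)\lambda_*,\qquad \|\zeta\|_n^2\le C\lambda^2. \tag{10}$$

Put $\alpha=(1-\varepsilon)r/L$, which we may assume is at least $2$. Choose $b>0$ with $\sigma'(b)=1-\varepsilon$. For $t\ge0$ we have $t/2\le\sigma(t)\le t$. Thus $\alpha\sigma(t)\ge t$, and
$$\Pi_\alpha'(b)\ge((1-\varepsilon)\alpha)^{L-1},\qquad 0<\Pi_\alpha(b)\le b\,\alpha^{L-1}.$$
Choose $\gamma>0$ with $\Pi_\gamma(\gamma)=\Pi_\alpha(b)$. Since $\Pi_\gamma(\gamma)\ge\gamma^L/2^{L-1}$, we have $\gamma\le2b^{1/L}\alpha^{1-1/L}$.

Let $U=S/m_k$. Use the two spare paths to define
$$f_*=f_0+g_*,\qquad g_*=\Pi_\alpha(\alpha\zeta+bU)-\Pi_\gamma(\gamma U).$$
By Lemma 2.3(ii), the norm of this network is
$$\|\Theta_0\|_1+L\alpha+(b+\gamma)k/m_k+(L-1)\gamma=(1-\varepsilon)r+O(r^{1-1/L}),$$
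where the implied constant depends only on $\varepsilon,L,b_1,f_0$. Hence $f_*\in\mathcal F_r$ for large $r$.

The function $g_*$ vanishes at $(\zeta,U)=(0,1)$. Therefore $|g_*|\le C(|\zeta|+|U-1|)$ and
$$g_*=\alpha\Pi_\alpha'(b)\,\zeta+\kappa(U-1)+O(\zeta^2+(U-1)^2),$$
where $\kappa$ is deterministic and $|\kappa|\le C$. By Lemma 2.3 and Chebyshev's inequality, w.h.p. $\|U-1\|_n^2\le C/k^2\le C\lambda/K^2$ and $P_n[\xi(U-1)]=o(\lambda)$. Substituting these bounds and (10) into
$$\hat L(f_0)-\hat L(f_*)=2P_n[\xi g_*]-\|g_*\|_n^2$$
proves the lemma. ∎

**Proof of Lemma 3.7.** Let $\psi(t)=t\sigma'(t)-\sigma(t)$. Then $\psi(0)=0$, $\psi'(t)=t\sigma''(t)$ and $\psi(\pm\infty)=\log2$. Thus $0\le\psi<0.7$. If $\sigma'(t)\ge0.9$, then $t\ge\log9$, and so $\psi(t)\ge0.9\log9-\log5>0.36$.

The operator $\mathcal Eh=x\cdot\nabla h-h$ is linear and vanishes on linear functions. It satisfies $\mathcal E\sigma(h)=\sigma'(h)\mathcal Eh+\psi(h)$. Let $t_{l,q}$ be the pre-activation of unit $q$ in layer $l$, and let $G_{l,q}$ be the derivative of the output with respect to that unit's activation. Induction over the layers gives
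$$\mathcal Ef=\sum_{l=1}^{L-1}\sum_qG_{l,q}\,\psi(t_{l,q}). \tag{11}$$
Since $\sum_q|G_{l,q}|\le\prod_{l'>l}\|\theta_{l'}\|_{1,1}$, the layers $l\ge2$ contribute at most $Lr^{L-2}$ in absolute value.

Put $\Gamma=\prod_{l\ge2}\|\theta_l\|_{1,1}$. Then $\sum_q|G_{1,q}|\le\Gamma$ and $\phi_q=G_{1,q}\sigma'(t_{1,q})$. We have
$$0.995(r/L)^L\le\sum_j\|\partial_jf\|\le\|\theta_1\|_{1,1}\max_q\|\phi_q\|\le\|\theta_1\|_{1,1}\Gamma\le(r/L)^L .$$
Hence $\Gamma\ge0.995\,r^{L-1}/L^L$, and some $q$ has $\|\phi_q\|^2\ge0.99\,\Gamma^2$. By Markov's inequality applied to $\Gamma^2-\phi_q^2$, the event $A=\{|\phi_q|\ge0.9\,\Gamma\}$ has probability at least $18/19$. On $A$ we have $|G_{1,q}|\ge0.9\,\Gamma$ and $\sigma'(t_{1,q})\ge0.9$.

The function $G_{1,q}$ is a combination of $[0,1]$-valued functions with total absolute weight at most $\Gamma$. Its oscillation is therefore at most $\Gamma$, so it has constant sign on $A$. Replacing $f$ by $-f$ if necessary, take this sign to be positive.

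On $A$, the first-layer sum in (11) is at least $(0.9\cdot0.36-0.1\cdot0.7)\Gamma\ge\Gamma/4$. Off $A$ it is at least $-\Gamma$. Its mean is thus at least $\Gamma/6$. Finally, $\Gamma/6-Lr^{L-2}\ge r^{L-1}/(8L^L)$ when $r\ge25L^{L+1}$. ∎

**Proof of Theorem 3.8.** Take $\varepsilon=1/(1000L)$, so that $(1-\varepsilon)^{2L}\ge0.998$. Choose $r_*$ so that Lemmas 3.6 and 3.7 apply for $r\ge r_*$ and
$$r_*^{L-1}/(8L^L)\ge2+\sup|\mathcal Ef_0|.$$
Put $g=\hat f-f_0$. By Theorem 3.4, w.h.p. $\|g\|^2\le C\lambda$ and $\|\nabla g\|^2\le C\sqrt\lambda$. Optimality gives
$$2P_n[\xi g]\ge\hat L(f_0)-\hat L(\hat f)\ge\hat L(f_0)-\hat L(f_*).$$
Lemmas 3.5 and 3.6 then yield
$$\sum_j\|\partial_j\hat f\|\ge0.998(r/L)^L-C/K^2-C/\sqrt M .$$
Choose $K$ and $M\ge2/\varepsilon$ so large that the right side is at least $0.995(r/L)^L$. By Lemma 3.7,
$$\Big|\sum_{j=1}^dP[x^j\partial_jg]-Pg\Big|\ge2. \tag{12}$$

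The term $Pg$ and the $s$ terms with $j\le s$ tend to zero. For $j>k$, the coordinate $x^j$ is centered and independent of the others, and $|\partial_j^2g|\le Ca_j^2$. Hence
$$|P[x^j\partial_jg]|\le\min\{Ca_j^2,\|\nabla g\|\}\le Ca_j\|\nabla g\|^{1/2},$$
and the sum of these terms also tends to zero. So (12) implies $\sum_{s<j\le k}\|\partial_j\hat f\|\ge1$.

The Cauchy–Schwarz inequality gives $\|\nabla g\|^2\ge1/k$. Lemma 3.3 then gives $\|g\|^2\ge c/k^2$. ∎

## Appendix C. Proofs for Section 3.3

**Proof of Lemma 3.10.** The functions $h=(y-f_\Theta)\phi_q$ form a tame class. At a stationary point, $|P_n[x^jh]|\le\mu$ for every $j$. Also $Ph^2\ge\|\phi_q\|^2$, because $\xi$ is an independent sign. By (5), it suffices to show that w.h.p. every $h$ in this class with $\|h\|_n\ge\eta/2$ satisfies $\max_{j>k}|P_n[x^jh]|\ge c_\eta\lambda$.

First fix a vector $h'\in[-C,C]^n$ with $\|h'\|_n\ge\eta/4$. For $j>k$, let
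$$W=\sum_ih_i'x_i^j,\qquad V=\operatorname{Var}W\ge n\eta^2/48,\qquad t=\sqrt{\log d/(10V)}.$$
Since $t\to0$, we have $\log\mathbb Ee^{tW}=(1/2+o(1))t^2V$ and $\log\mathbb Ee^{2tW}=(2+o(1))t^2V$, uniformly in $h'$. The Paley–Zygmund inequality for $e^{tW}$ gives $\mathbb P(W\ge tV/3)\ge d^{-1/10+o(1)}$. For a suitable $c_\eta$, therefore,
$$\mathbb P\big(P_n[x^jh']\ge2c_\eta\lambda\big)\ge d^{-1/8}. \tag{13}$$

Split the indices beyond $k$ into $\lfloor d^{1/4}\rfloor$ groups, each of size at least $d^{3/4}/2$. Fix a group and condition on all the data except its coordinates. Consider the functions $h$ coming from networks whose columns in this group are zero. Their sample values are now fixed. By Sudakov's inequality, they have a $d^{-1/4}$-net in $\|\cdot\|_n$ of size at most $\exp(Cd^{1/2}\log d)$.

Let $h'$ be a net point with $\|h'\|_n\ge\eta/4$. By Chernoff's bound, the event in (13) occurs for at least $d^{5/8}/4$ indices of the group, except with probability $\exp(-d^{5/8}/16)$. W.h.p. this holds for all groups and all such net points.

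Now take any $h$ with $\|h\|_n\ge\eta/2$. In some group the column norms sum to at most $Cd^{-1/4}$. By (2), deleting these columns changes $h$ by at most $Cd^{-1/4}$ uniformly. Thus $\|h-h'\|_n\le Cd^{-1/4}$ for a net point $h'$ of that group, and $\|h'\|_n\ge\eta/4$.

The matrix $(x_i^j)_{i\le n,\,j>k}$ has independent, bounded, centered entries. W.h.p. its operator norm is at most $C(\sqrt n+\sqrt d)\le C\sqrt d$ (Vershynin, 2018, Theorem 4.4.5). Then
$$\sum_{j>k}\big(P_n[x^j(h-h')]\big)^2\le Cd^{1/2}/n .$$
So $|P_n[x^j(h-h')]|>c_\eta\lambda$ for at most $C_\eta d^{1/2}<d^{5/8}/4$ indices. Some index therefore satisfies $P_n[x^jh]\ge c_\eta\lambda$. ∎

**Proof of Lemma 3.11.** Write $f=f_\Theta$. Stationarity in the last layer gives $P_n[(y-f)f]=\mu\|\theta_L\|_{1,1}\ge0$. By (5), w.h.p. $\|f\|^2\le\|f_0\|\|f\|+C\lambda$. Since $\|f_0\|\le C/k\le C\sqrt\lambda$, every stationary point satisfies
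$$\|f-f_0\|\le C\sqrt\lambda. \tag{14}$$

Let $A=\sum_{j\in T}a_j$. By Markov's inequality, $|T|\ge(1-\eta)k\ge2k/3$. Put $\bar\theta=|T|^{-1}\sum_{j\in T}(\theta_1)_{\cdot j}$, so that $\|\bar\theta\|_1\le A/|T|$.

Define a perturbation $\dot\theta$ of the first layer as follows. Its $j$-th column is $(\theta_1)_{\cdot j}$ for $j\in T$, is $\bar\theta$ for $j\in[k]\setminus T$, and is zero for $j>k$. Its entries are at most $r/(\eta k)$ in absolute value. The derivative of $f$ in this direction is $D=\sum_q\phi_q\,(\dot\theta x)_q$. Stationarity gives
$$P_n[(y-f)D]\ge\mu\big(A-(k-|T|)\|\bar\theta\|_1\big)\ge\mu A/2. \tag{15}$$
We bound the sampling error and the population mean of the left side separately.

*Sampling error.* Let $u=(x^1,\dots,x^k)$. For $w\in\{\pm1\}^k$, put
$$Z_w=\sup_h|(P_n-P)[(w\cdot u)h]|,$$
where $h$ ranges over the tame class of functions $(y-f)\phi_q/\omega_q$. By linearity in each row of $\dot\theta$,
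$$|(P_n-P)[(y-f)D]|\le\frac{r^2}{\eta k}\max_wZ_w .$$
Symmetrization, contraction and Lemma 2.3(iii) give
$$\mathbb EZ_w\le C\lambda\,\mathbb E\max_i|w\cdot u_i|\le C\lambda\sqrt{k\log n}.$$
Apply (4) with $\nu^2=Ck$, $B=Ck$ and $t=k$, and take a union bound over the $2^k$ vectors $w$. W.h.p.,
$$k^{-1}\max_wZ_w\le C\big(\lambda\sqrt{\log n/k}+n^{-1/2}+k/n\big)=o(\lambda).$$

*Population mean.* Here $\Theta$ is fixed. Obtain $x^\circ$ from $x$ by replacing each $x^j$, $j\in T$, with $\bar x_T$. Let $v=\sum_{j\in T}(\theta_1)_{\cdot j}(x^j-\bar x_T)$. Then
$$\theta_1x=\theta_1x^\circ+v,\qquad \dot\theta x=v+\bar\theta S.$$
Put $\ell=\nabla F(\theta_1x^\circ)\cdot v$. By (2),
$$f(x)=f(x^\circ)+\ell+R_1,\qquad D=\ell+R_2,\qquad |R_1|+|R_2|\le C\sum_q\omega_qv_q^2+C|S|/k .$$
Lemma 2.3 gives $\|S\|\le C$ and $\|v_q^2\|\le C\sum_{j\in T}(\theta_1)_{qj}^2\le C/(\eta k)$. Hence $\|R_1\|+\|R_2\|\le C/(\eta k)$.

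By exchangeability, $\mathbb E[\ell\mid x^\circ]=0$. Since $f_0(x)=f_0(x^\circ)$, it follows that
$$P[(y-f)D]=-\|\ell\|^2-P[R_1\ell]+P[(f_0-f)R_2]\le\tfrac14\|R_1\|^2+\|f-f_0\|\,\|R_2\| .$$
By (14) and $1/k\le\sqrt\lambda/K$, the right side is at most $C\lambda/(\eta^2K)$. Combining the two bounds with (15) proves the lemma. ∎

**Proof of Theorem 3.12.** Fix $\eta\in(0,1/3]$, and let $T$ and $A$ be as in the preceding proof. We have
$$\sum_{j\in T}\|\partial_jf_\Theta\|\le A\max_q\|\phi_q\|,\qquad A\le r,\qquad \max_q\|\phi_q\|\le C .$$
If $\max_q\|\phi_q\|<\eta$, the sum is at most $r\eta$. Otherwise Lemmas 3.10 and 3.11 give $A\le C/(c_\eta\eta^2K)$, which is at most $\eta$ when $K$ is large in terms of $\eta$. In both cases the sum is at most $C\eta$.

Since $\|\partial_jf_0\|\ge c/k$ and $|T|\ge(1-\eta)k$, at most $(\eta+C\eta/\varepsilon)k$ indices $j\le k$ satisfy $\|\partial_jf_\Theta\|>\varepsilon\|\partial_jf_0\|$. Choose $\eta$ so that this number is at most $\varepsilon k$, and then choose $K$.

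Each remaining index contributes at least $(1-\varepsilon)^2\|\nabla f_0\|^2/k$ to the squared gradient error, and $\|\nabla f_0\|^2\ge c/k$. This gives the gradient bound. The model bound follows from Lemma 3.3. ∎

**Proof of Corollary 3.13.** Theorem 3.8 with $f_0=0$ gives, w.h.p., an irrelevant variable with $\|\partial_j\hat f\|\ge1/k\ge c_1\sqrt\lambda$. If $t_n<c_1\sqrt\lambda$, this variable is selected.

If $t_n\ge c_1\sqrt\lambda$, use model (3) with $r_0=r$. There $\|\partial_jf_0\|\le C\sqrt\lambda$ for every $K\ge1$. Apply Theorem 3.12 with $\varepsilon=\min\{1/2,c_1/C\}$. W.h.p. at least half of the relevant variables are missed, although each has $\|\partial_jf_0\|\ge c\sqrt\lambda$. ∎
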